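# A Short Proof of the Bounds for Passive and Active Testing of Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *passive* tester sees the values of an unknown function at random points. An *active* tester is handed unlabelled random points and pays only for the labels it requests. Mehrabian [12] showed that testing linearity of functions from $\mathbb{Z}_2^n$ to $\mathbb{Z}_2$ takes $\Omega(n)$ and $O(n+\varepsilon^{-1})$ queries in the first model, and $\Omega(n/\log n)$ and $O(n/(\varepsilon\log n))$ queries in the second. We give a short, self-contained proof of all four bounds, using one tester and one pair of hard distributions. The same proof improves the active upper bound to $O(n/\log n+\varepsilon^{-1})$, which is optimal for $2^{-n}\le\varepsilon<1/2$.

**Keywords:** active testing, passive testing, linearity, subset sums

## 1 Introduction

Before paying to learn a function from some class, it is sensible to test whether the class fits. A *standard* tester may evaluate the function anywhere, which a learner usually cannot do. A *passive* tester [9] must work with labelled random examples. Between the two lies the *active* tester of Balcan, Blais, Blum, and Yang [3], which inspects a moderately large unlabelled sample and decides which points to have labelled.

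We prove the following two theorems about linear functions from $\mathbb{Z}_2^n$ to $\mathbb{Z}_2$, under the uniform distribution and for every error parameter $0<\varepsilon<1/2$.

**Theorem 1.** *Linearity has a passive tester with $O(n+\varepsilon^{-1})$ queries. Every passive tester for it needs $\Omega(n)$ queries.*

**Theorem 2.** *Linearity has an active tester that makes $O(n/\log n+\varepsilon^{-1})$ queries in a sample of size $O(n^2/\log n+\varepsilon^{-1})$. Every active tester for it with a sample of size $n^{O(1)}$ needs $\Omega(n/\log n)$ queries.*

These theorems are due to Mehrabian [12], with the weaker bound $O(n/(\varepsilon\log n))$ in Theorem 2. That paper leaves the right dependence on $\varepsilon$ open. Alon, Hod, and Weinstein [1, Theorem 11] also obtained $\Theta(n/\log n)$ for constant $\varepsilon$, and Goldreich and Ron [10] obtained $\Theta(n+\varepsilon^{-1})$ in the passive model. We know of no earlier statement of the additive bound in Theorem 2.

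The active tester in [12] selects a zero-sum tuple from the sample and checks that its labels sum to zero. The analysis finds such tuples by a variance computation. It proves soundness by a four-lemma majority-decoding argument, for tuples of two consecutive lengths. That argument concerns uniformly random zero-sum tuples, so one must also relate the selected tuple to a uniform one. The passive theorem has a separate tester and proof. The upper bound in [1], as we recall it, combines a second-moment count of dependencies in the sample with Fourier analysis.

Our tester first draws a few *fresh* points, and then writes their sum as a short sum of points from an independent sample. If the function is far from linear, the sum of the fresh labels cannot be reliably predicted from the sum of the fresh points by any method. It therefore does not matter how the short sum is selected, or how it is distributed. One character sum proves the unpredictability, and a count of colliding pairs shows that the short sum exists half of the time. This removes the majority decoding, the concentration inequalities, the comparison of distributions, the second tuple length, and the separate passive tester.

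The tools are known, and our contribution is this way of combining them. The character sum is a conditional form of the analysis by Bellare et al. [4] of the Blum–Luby–Rubinfeld test [6]. Many-point versions of that test were analysed by Kalemaj, Raskhodnikova, and Varma [11] and by Ben-Eliezer et al. [5]. The latter used them to get an additive $\varepsilon^{-1}$ term against online adversaries; see also [2]. Taking a random number of summands is the usual device of making a random walk lazy. Counting collisions of random subset sums goes back at least to Erdős and Rényi [7]. Our lower bound is the linear independence argument of [1, 12], except that we use the complement of a linear function in place of a random function.

Section 2 fixes the models and notation, and Section 3 proves the unpredictability lemma. Section 4 gives the tester and the lower bound and deduces Theorem 1. Section 5 deduces Theorem 2 by changing two parameters, and Section 6 lists remaining questions.

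## 2 The Models

Let $n\ge2$ and $\mathfrak{D}=\mathbb{Z}_2^n$, and let $\mathcal{L}_n$ be the set of the $2^n$ linear functions from $\mathfrak{D}$ to $\mathbb{Z}_2$. Write $\operatorname{dist}(f,g)$ for the fraction of points at which $f$ and $g$ differ. Call $f$ *$\varepsilon$-far* if $\operatorname{dist}(f,\ell)>\varepsilon$ for every $\ell\in\mathcal{L}_n$. No function is $\frac12$-far, so we assume $0<\varepsilon<1/2$.

**Definition 1 (Testers [3, 9]).** *A* tester *is a randomized algorithm that accepts each linear $f$, and rejects each $\varepsilon$-far $f$, with probability at least $2/3$.*

- *A* standard *tester may query $f$ at any points.*
- *An* active *tester with $s$ samples and $q$ queries receives $s$ independent uniform points of $\mathfrak{D}$ and queries $f$, possibly adaptively, on at most $q$ of them.*
- *A* passive *tester is an active tester with $q=s$.*

Logarithms are in base 2, and $[s]=\{1,\dots,s\}$. Let $V(s,q)$ be the number of subsets of $[s]$ of size at most $q$. For $X_1,\dots,X_s\in\mathfrak{D}$ and $A\subseteq[s]$, put $X_A:=\sum_{i\in A}X_i$. If the $X_i$ are independent and uniform and $A\neq\emptyset$, then $X_A$ is uniform. In particular,

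$$\mathbb{P}[X_A=0]=2^{-n}. \tag{1}$$

## 3 Standard Testing

Fix $f:\mathfrak{D}\to\mathbb{Z}_2$ and let $t=\lceil1/\varepsilon\rceil$. To draw a *batch*, toss $t$ fair coins, let $R$ be two plus the number of heads, and take independent uniform points $Y_1,\dots,Y_R$. Put

$$Z:=\sum_{j=1}^R Y_j,\qquad B:=\sum_{j=1}^R f(Y_j).$$

For each value of $R$ the point $Z$ is uniform, so $Z$ is independent of $R$. If $f$ is linear then $B=f(Z)$. If $f$ is far from linear, then $B$ remains uncertain whatever the value of $Z$.

**Lemma 1.** *If $f$ is $\varepsilon$-far, then $\mathbb{P}[B\ne b\mid Z=z]>0.3$ for all $z\in\mathfrak{D}$ and $b\in\mathbb{Z}_2$.*

*Proof.* For $\ell\in\mathcal{L}_n$ let $c_\ell:=\mathbf{E}\big[(-1)^{f(Y_1)+\ell(Y_1)}\big]=1-2\operatorname{dist}(f,\ell)$. Exactly half of the linear functions vanish at any given nonzero point. Hence $\sum_\ell(-1)^{\ell(Z+z)}$ equals $2^n$ if $Z=z$, and equals $0$ otherwise. Since the $Y_j$ are independent, this gives

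$$\mathbf{E}\big[(-1)^B\mid Z=z,\,R=r\big]=\sum_\ell\mathbf{E}\big[(-1)^{B+\ell(Z+z)}\mid R=r\big]=\sum_\ell(-1)^{\ell(z)}c_\ell^{\,r}. \tag{2}$$

When $r=2$ and $z=0$, the condition forces $Y_1=Y_2$ and so $B=0$. Thus (2) contains Parseval's identity $\sum_\ell c_\ell^2=1$.

By the definition of $R$,

$$\mathbf{E}\big[c_\ell^R\big]=c_\ell^2\Big(\frac{1+c_\ell}{2}\Big)^t=c_\ell^2\,\big(1-\operatorname{dist}(f,\ell)\big)^t.$$

Averaging (2) over $R$ therefore gives

$$\big|\mathbf{E}\big[(-1)^B\mid Z=z\big]\big|\le\sum_\ell c_\ell^2\,(1-\varepsilon)^t\le 1/e.$$

So each value of $B$ has conditional probability at least $(1-1/e)/2>0.3$. □

Comparing $B$ with $f(Z)$ for four independent batches is thus a standard tester with $O(1/\varepsilon)$ queries, which recovers the bound of [6].

## 4 Passive Testing

We now prove Theorem 1, upper bound first. Both lemmas of this section are stated for general $s$ and $q$, so that they also serve for Theorem 2.

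We may no longer query $f(Z)$, so we replace it by a sum of labels from the sample. Suppose that $V(s,q)\ge2^n$, and fix a list $\mathcal{A}$ of $2^n$ distinct subsets of $[s]$, each of size at most $q$.

**Algorithm 1.** Tester for linear functions from $\mathbb{Z}_2^n$ to $\mathbb{Z}_2$

> Repeat the following round eight times, independently.
>
> 1. Sample independent uniform points $X_1,\dots,X_s$.
> 2. Independently draw a batch $Y_1,\dots,Y_R$, and compute $Z$ and $B$.
> 3. Let $A$ be the first set in $\mathcal{A}$ with $X_A=Z$. If there is none, end the round.
> 4. If $\sum_{i\in A}f(X_i)\neq B$, reject.
>
> Accept if no round has rejected.

**Lemma 2.** *If $V(s,q)\ge2^n$, then Algorithm 1 is an active tester with $8(s+t+2)$ samples and $8(q+t+2)$ queries.*

*Proof.* The counts hold because $R\le t+2$. A linear $f$ is always accepted, since both sides in step 4 equal $f(Z)$. Let $f$ be $\varepsilon$-far, and consider one round.

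Two distinct sets $A,A'$ *collide* if $X_A=X_{A'}$. By (1), applied to $A\triangle A'$, this has probability $2^{-n}$. The number of distinct sums $X_A$ with $A\in\mathcal{A}$ is at least $2^n$ minus the number of colliding pairs. Its expectation is therefore at least

$$2^n-\binom{2^n}{2}2^{-n}>2^{n-1}.$$

As $Z$ is uniform and independent of the $X_i$, step 4 is reached with probability more than $1/2$.

Condition on any values of $X_1,\dots,X_s$ and $Z$ for which it is reached. These values determine the bit $b=\sum_{i\in A}f(X_i)$. The batch is independent of the $X_i$, so by Lemma 1 we have $B\neq b$ with conditional probability more than $0.3$. Hence each round rejects with probability more than $0.15$, and $f$ is accepted with probability less than $0.85^8<1/3$. □

Take $s=q=n$, so that $V(s,q)=2^n$. Lemma 2 gives a passive tester with $8(n+t+2)=O(n+\varepsilon^{-1})$ queries.

The lower bound comes from the fact that the hypothesis of Lemma 2 is nearly necessary.

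**Lemma 3.** *If there is an active tester with $s$ samples and $q$ queries, then $V(s,q)\ge2^n/3$.*

*Proof.* Choose $\ell\in\mathcal{L}_n$ uniformly. The function $\ell+1$ differs from any $g\in\mathcal{L}_n$ on the kernel of $\ell+g$, which is at least half of $\mathfrak{D}$. So $\ell+1$ is $\varepsilon$-far, and the probabilities of accepting $\ell$ and $\ell+1$ differ by at least $1/3$.

Call the sample *bad* if $X_A=0$ for some nonempty $A$ with $|A|\le q$. By (1), this has probability at most $V(s,q)2^{-n}$. Fix a sample that is not bad, and fix the tester's coins. The tester is now a decision tree, and we may assume that it never repeats a query. The $j\le q$ points queried on the way to any leaf are linearly independent. So the values of $\ell$ on them are uniform in $\mathbb{Z}_2^j$, and so are those of $\ell+1$. Both functions therefore reach that leaf with probability $2^{-j}$.

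Thus only bad samples contribute to the difference in acceptance probabilities, and $1/3\le V(s,q)2^{-n}$. □

For a passive tester, Lemma 3 reads $2^s\ge2^n/3$, that is, $s\ge n-1$. This proves Theorem 1.

## 5 Active Testing

*Proof (of Theorem 2).* Let $q=\lceil n/\log n\rceil$ and $s=nq$. Split $[s]$ into $q$ blocks of size $n$. Choosing one element from each block shows that $V(s,q)\ge n^q\ge2^n$. So Lemma 2 gives a tester with $O(n^2/\log n+\varepsilon^{-1})$ samples and $O(n/\log n+\varepsilon^{-1})$ queries.

Conversely, consider any tester with $s$ samples and $q$ queries. Lemma 3 gives $(s+1)^q\ge V(s,q)\ge2^n/3$. Hence

$$q\ge\frac{n-\log3}{\log(s+1)},$$

which is $\Omega(n/\log n)$ when $s=n^{O(1)}$. □

Since $n/\log n+\varepsilon^{-1}\le 2n/(\varepsilon\log n)$, this contains the bound of [12]. As in that paper, the tester is nonadaptive and never rejects a linear function.

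*Remark 1.* The term $\varepsilon^{-1}$ is necessary even for standard testers, which can simulate the other two kinds. This is well known (see [8]), and we recall the argument.

Let $2^{-n}\le\varepsilon\le1/8$, and let $h$ be the indicator of a uniformly random set of $\lfloor\varepsilon2^n\rfloor+1$ points. Its distance from the zero function lies in $(\varepsilon,2\varepsilon]$. Its distance from any other linear function is at least $1/2-2\varepsilon>\varepsilon$, so $h$ is $\varepsilon$-far. A tester behaves identically on $h$ and on the zero function unless one of the $q$ queries it makes on the zero function lies in the set. That event has probability at most $2\varepsilon q$, so $q\ge1/(6\varepsilon)$.

Consequently, for $2^{-n}\le\varepsilon<1/2$, the passive query complexity is $\Theta(n+\varepsilon^{-1})$, and the active query complexity with $(n/\varepsilon)^{O(1)}$ samples is $\Theta(n/\log n+\varepsilon^{-1})$. For the last lower bound, note that Theorem 2 applies when $\varepsilon^{-1}\le n$, and that the term $\varepsilon^{-1}$ dominates otherwise.

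## 6 Future Work

We have counted samples and queries, but not time. The analysis allows any rule in step 3 that picks $A$ from $X_1,\dots,X_s$ and $Z$ alone. In the passive case Gaussian elimination is such a rule. In the active case we search exhaustively, and we do not know whether $O(n/\log n)$ queries can be achieved in polynomial time for constant $\varepsilon$.

The collision count in Lemma 2 is valid in every finite abelian group. It would be interesting to find an equally short treatment of homomorphisms between arbitrary finite groups, a setting proposed in [12].
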